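# Competitive Sampling and Transmission for Gossiping Receivers with an Arbitrary Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter pays to sample a source and to update $n$ gossiping receivers over a shared lossy channel. Its objective is the weighted Version Age of Information (VAoI) plus these payments. Known optimal policies for this system assume a Bernoulli source. We let the source change at arbitrary times, independently of the link outcomes, and compare with a *clairvoyant* transmitter that knows every future change. For any network with acknowledgments and with known link statistics that are i.i.d. across slots, we construct one causal policy that is within a factor $O(\log(n\,p_{\max}/p_{\min}))$ of the clairvoyant optimum on every source sequence and horizon. Here $p_{\max}$ and $p_{\min}$ are the extreme direct-link reliabilities. For equally reliable direct links the factor is $O(\log n)$, and this is worst-case optimal up to $\log\log n$: on some directed networks with unequal weights, every causal policy loses $\Omega(\log n/\log\log n)$. For equal weights we prove a lower bound of $\Omega(\sqrt{\log n/\log\log n})$. The policy is not claimed to be computationally efficient.

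## I. Introduction

Age of Information (AoI) [1] charges a receiver for elapsed time. Version Age of Information (VAoI) [2] charges it for the source changes it has missed. The distinction matters most when the source is irregular, with bursts of changes separated by long silences.

Optimal VAoI control in gossip networks has, however, been developed for regular sources. Hasan and Arafa [3] consider a transmitter that sees when the source changes, pays to sample and to transmit, and shares its channel with two gossiping receivers. They derive threshold properties of the optimal policy when the source changes with a known probability $\alpha$ in each slot. They treat $n$ fully connected receivers in [4] and the AoI analogue in [5]. Delfani and Pappas [6] study a ring with an energy-harvesting sensor. Guarantees for arbitrary inputs are known for AoI on a single link [7], [8], where there is no gossip and no choice of receiver.

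In this work, we remove the source model from [3] and allow any gossip topology. We ask whether observing the changes as they occur is nearly as good as knowing all of them in advance. With known, slotwise i.i.d. links and acknowledgments, the answer is as follows.

- One causal policy is within a factor $O(\log(n\,p_{\max}/p_{\min}))$ of the clairvoyant optimum for every source sequence. The factor does not depend on the gossip links, the weights or the costs (Theorem 1).
- On some weighted networks with perfect direct links, every causal policy loses $\Omega(\log n/\log\log n)$, even if it knows the law of the source (Theorem 2).
- For the unweighted objective of [3], the loss can be $\Omega(\sqrt{\log n/\log\log n})$ (Theorem 3).

The closest techniques come from online optimization with delay. Azar and Touitou [9] obtain logarithmic ratios for network design and facility location with delay. We borrow their use of doubling budgets, each spent to postpone the next expense as long as possible. Their service is instantaneous, reliable and unlimited in capacity. Here it is random, takes one action per slot and silences gossip. Unit capacity alone forces polynomial ratios in broadcast scheduling [10]. We avoid this because all versions must reach the same receivers.

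Our lower bounds follow the recursive pattern of [11], [12] for set cover with delay, and the rate in Theorem 2 is that of [12]. Those adversaries choose which elements to request. A source cannot, since each change ages every receiver. We show that burst sizes and silence lengths can take the place of that choice.

## II. System Model and Problem Formulation

There is one source, one transmitter (TX) and a set $[n]$ of $n\ge2$ receivers. The source version index evolves as $N_s(t+1)=N_s(t)+\delta(t)$, where $\delta(0),\delta(1),\ldots\in\{0,1\}$ is an arbitrary sequence. Receiver $j$ holds index $N_j(t)$ and has VAoI $v_j(t)=N_s(t)-N_j(t)$. All nodes are up to date at $t=0$. We do not truncate the VAoI.

A version is *born at* $t$ if $\delta(t-1)=1$. We call it version $t$ and let $B$ be the set of birth times. A node *has* version $t$ if it holds that version or a fresher one.

As in [3], TX takes one action $u(t)$ per slot:

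- It idles, at no cost.
- It samples, at cost $C_s\ge0$, and obtains index $N_s(t+1)$.
- It sends its stored version to one receiver $i$, at cost $C_{\rm tx}\ge0$. This succeeds with probability $p_i>0$.

Each slot also has a random directed *gossip graph* on $[n]$. If TX does not transmit, every receiver adopts the freshest version held by itself or an in-neighbor. The graphs are i.i.d. across slots with an arbitrary law, which includes the gossip rules of [3], [4]. The graphs, the direct-link outcomes and $\delta$ are mutually independent.

TX knows the link statistics and learns the outcome of every attempted link. Feedback that reports only the VAoIs is equivalent. In that case TX can draw the link outcomes from their conditional law given the observed transition, which leaves the joint law unchanged.

For weights $w_j\ge0$ with sum $W$, and with $C(u)$ the cost of action $u$, define

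$$J_T(\pi,\delta)=\mathbb E^\pi\sum_{t=0}^{T-1}\Big[\sum_j w_jv_j(t)+C(u(t))\Big].$$

A *causal* policy sees $\delta(0),\ldots,\delta(t-1)$ before slot $t$. A *clairvoyant* policy knows all of $\delta$. Both may randomize, and neither sees future link outcomes. Let $J_T^\star(\delta)$ be the minimum cost of a clairvoyant policy. Our goal is a causal policy with a small *competitive ratio*, which is the supremum of $J_T(\pi,\delta)/J^\star_T(\delta)$ over $\delta$ and $T$.

We write

$$\gamma=p_{\max}\sum_i\frac1{p_i}\in\Big[n,\;n\frac{p_{\max}}{p_{\min}}\Big],\qquad K=\lceil\log_2\gamma\rceil .$$

## III. Properties of the Clairvoyant Cost and Structure of a Competitive Policy

We first bound the clairvoyant cost by a quantity that TX can compute from past births. We then build a policy with two parts. *Orders* control spending over long periods, and short *plans* cover the time needed to deliver the orders.

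For the analysis, fix $\delta$, $T$ and an optimal clairvoyant policy $\pi^\star$. Write $J^\star=X^\star+H^\star$ for its action cost plus its VAoI cost. Let $U_t(r)$ be the expected weight of the receivers that lack version $t$ at the start of slot $t+r$ under $\pi^\star$. This is nonincreasing in $r$. Since VAoI counts missing versions,

$$H^\star=\sum_{t\in B,\;t<T}\ \sum_{r=0}^{T-t-1}U_t(r).\tag{1}$$

Unrestricted sums over $t$ below run over $t\in B$ with $t<T$.

### A. A lower bound from static seeding

Place a message at a set $S\subseteq[n]$ and let the receivers gossip in every slot. Let $d_j(S)\in[0,\infty]$ be the number of slots until $j$ has it. Define

$$G(S,h)=\sum_jw_j\,\mathbb E\min\{d_j(S),h\},\qquad c(S)=C_s\mathbf 1\{S\ne\emptyset\}+\sum_{i\in S}\frac{C_{\rm tx}}{p_i}.$$

For an interval of slots $[a,e)$, let

$$\Psi(a,e)=\min_S\Big[c(S)+\sum_{t\in B\cap[a,e)}G(S,e-t)\Big].$$

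Let $\Gamma(a,e)$ be the maximum, over partitions of $[a,e)$ into intervals, of the sum of their $\Psi$-values. Then $\Gamma\ge\Psi\ge0$ and $\Gamma(a,e)\ge\Gamma(a,b)+\Gamma(b,e)$. A causal TX knows $\Gamma(a,e)$ at the start of slot $e-1$.

**Lemma 1 (Seeding bound).** *The $\Gamma$-values of disjoint intervals in $[1,T)$ sum to at most $J^\star$.*

*Proof.* It suffices to prove this for $\Psi$. Fix $[a,e)$. Let $Y$ be the random set of receivers to which $\pi^\star$ successfully transmits, during $[a,e)$, a version born in $[a,e)$.

If $Y\neq\emptyset$, a sample was taken in $[a-1,e-1)$. Also, $\mathbb P(i\in Y)$ is at most $p_i$ times the expected number of transmissions to $i$ in $[a,e)$. Hence $\mathbb E\,c(Y)$ is at most the expected cost of these samples and transmissions. Disjoint intervals use disjoint actions. By (1), it remains to show that for $t\in B\cap[a,e)$ and $h=e-t$,

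$$\sum_{r<h}U_t(r)\ge\mathbb E\,G(Y,h).\tag{2}$$

We use the usual diminishing-returns property of spreading processes [13]. If $S\subseteq A$ and $h'\le h$, then for any $S'$,

$$G(A,h')-G(A\cup S',h')\le G(S,h)-G(S\cup S',h).\tag{3}$$

Indeed, the left side sums, over $r<h'$, the expected weight reached within $r$ slots from $S'$ but not from $A$. This can only grow when $A$ shrinks or $h'$ increases.

Let $Y_r\subseteq Y$ be the receivers to which $\pi^\star$ successfully transmits version $t$, or a fresher one, before slot $t+r$. Put $A_0=\emptyset$ and $A_{r+1}=A_r^+\cup Y_{r+1}$. Here $A_r^+$ is $A_r$ together with its out-neighbors in the gossip graph of slot $t+r$, whether or not that graph is used. By induction, $A_r$ contains every receiver that has version $t$ at the start of slot $t+r$. In particular, $Y_r\subseteq A_r$.

Define

$$R_r=\sum_{r'<r}\ \sum_{j\notin A_{r'}}w_j+G(A_r,h-r).$$

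The graph of slot $t+r$ is independent of $A_r$. Therefore

$$\mathbb E[R_r-R_{r+1}]=\mathbb E\big[G(A_r^+,h-r-1)-G(A_r^+\cup Y_{r+1},h-r-1)\big].$$

By (3), this is at most $\mathbb E[G(Y_r,h)-G(Y_{r+1},h)]$. Summing over $r<h$ and using $R_0=G(Y_0,h)$ gives $\mathbb E R_h\ge\mathbb E\,G(Y_h,h)\ge\mathbb E\,G(Y,h)$. The left side of (2) is at least $\mathbb E R_h$. ∎

### B. Phases and orders

Let $\beta_k=2^k(C_s+C_{\rm tx}/p_{\max})$ for $0\le k\le K$. Every nonempty $S$ satisfies $\beta_0\le c(S)\le\beta_K$.

A *level-$k$ phase* starting at $a$ is the interval $[a,e)$, where $e>a$ is least with $\Gamma(a,e)\ge\beta_k$. If there is no such $e$, the phase never ends. Partition $[1,\infty)$ into consecutive level-$K$ phases. Recursively, partition each level-$k$ phase into level-$(k-1)$ phases, its *children*, cutting the last child short if necessary. A phase is *complete* if it reaches its threshold.

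Assume for now that $\beta_0>0$. Every level-$k$ phase $[a,e)$ satisfies

$$\Psi(a,e')\le\Gamma(a,e')<\beta_k\qquad(a\le e'<e).\tag{4}$$

Two complete children have a combined $\Gamma$-value of at least $\beta_k$, so a phase has at most two children.

An *order* is a set of receivers that are to be sent a new sample. TX places orders by two rules.

1. In the last slot of a level-$K$ phase, it orders $[n]$.
2. Suppose a level-$k$ phase $[a,e)$ has children $[a,b)$ and $[b,e)$. In slot $b-1$, TX orders a set $S$ for which
$$c(S)+\sum_{t\in B\cap[a,b)}G(S,e'-t)<\beta_k\tag{5}$$
holds over the longest possible range $e'=b,b+1,\ldots$, which may be infinite.

Both rules are causal. In slot $b-1$, TX knows that the child is ending and the parent is not, and rule 2 does not use $e$. The orders depend only on $\delta$. The left side of (5) is nondecreasing in $e'$, so (4) shows that the chosen set satisfies (5) for all $b\le e'<e$.

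For a version $t<T$, let $e_k=e_k(t)$ be the minimum of $T+1$ and the right endpoint of the level-$k$ phase containing $t$. Then $t<e_0\le\cdots\le e_K$. Whenever $e_{k-1}<e_k$, rule 2 places an order $S_k$ in slot $e_{k-1}-1$. If $e_K\le T$, rule 1 places an order in slot $e_K-1$. We call these at most $K+1$ orders the *orders of* $t$, and define

$$Z_t=W(e_0-1-t)+2\sum_{k:\,e_{k-1}<e_k}G(S_k,e_k-1-t).$$

**Lemma 2 (Cost of the orders).** *The sum of $c(S)$ over all orders placed before slot $T$, plus $\sum_tZ_t$, is at most $(4K+2)J^\star$.*

*Proof.* If $\beta_0=0$, all phases are single slots and both sums vanish. Otherwise, Lemma 1 shows that $[1,T)$ contains at most $J^\star/\beta_k$ complete level-$k$ phases. Thus the orders of rule 1 cost at most $J^\star$.

Each order of rule 2 at level $k$ follows a complete level-$(k-1)$ phase. Apply (5) with $e'=\min\{e-1,T\}$. The order's cost and its terms in $\sum_tZ_t$ total at most $2\beta_k$. So each of the $K$ levels contributes at most $2\beta_kJ^\star/\beta_{k-1}=4J^\star$.

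Finally, take a level-0 phase $[a,e)$ with $a<T$, and let $e'=\min\{e-1,T\}$. By (4), $\Psi(a,e')<\beta_0$, so its minimizer is $S=\emptyset$. Hence $\Psi(a,e')$ equals the sum of $W(e_0-1-t)$ over the versions $t<T$ in the phase. By Lemma 1, these terms total at most $J^\star$. ∎

### C. Sharing the channel

Divide time into frames of $L=6(K+1)$ slots. TX idles in all odd slots. The $3K+3$ even slots of a frame are assigned to $3K+3$ *lanes*, one slot each. A lane with nothing to do idles. No action makes a node lose a version, so one lane never undoes the progress of another.

*Delivery lane.* One lane works in cycles of $n+1$ of its slots. In the first slot, if there are new nonempty orders, it samples and flags their receivers. In the next $n$ slots it visits the receivers in turn and transmits to those that are flagged. A successful transmission removes the flag.

The expected cost of this lane is at most the sum of $c(S)$ over the orders. The expected time to deliver an entire order is at most $(n+1)L(1+\sum_i1/p_i)$.

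Let $s_0$ be the largest power of two not exceeding $1/p_{\max}$, and let $\bar s=2^{3K+1}s_0$. Let $D_t$ be the largest delivery time among the orders of $t$, or zero if there are none. Each of $K+1$, $n$ and $\gamma$ is at most $2^K$, so

$$\mathbb E D_t\le(K+1)\cdot2nL\cdot\frac{2\gamma}{p_{\max}}\le4\bar sL.\tag{6}$$

*Planning lanes.* The other $3K+2$ lanes are indexed by $s\in\{s_0,2s_0,4s_0,\ldots,\bar s\}$. An *$s$-plan* $P$ is a feedback rule that uses $s$ slots to spread one message, initially held only by the source. Let $X(P)$ be its expected action cost, and let $U(P)$ be the expected weight of the receivers it fails to reach.

Lane $s$ divides time into blocks of $sL$ slots, and it owns $s$ slots in each block. If $m\ge1$ versions are born in block $q$, then in block $q+2$ the lane runs an $s$-plan minimizing

$$X(P)+3msL\,U(P).\tag{7}$$

The plan tracks only the progress made in its own slots. A minimizer is found by finite-horizon dynamic programming.

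For version $t$, let $P_{s,t}$ be the plan that lane $s$ runs for the block containing $t$. Let $f_{t,j}$ be the time from $t$ until one of these plans reaches $j$, or $\infty$ if none does.

**Lemma 3 (Cost of the plans).** *The expected action cost of the planning lanes before slot $T$, plus*

$$\sum_t\sum_jw_j\,\mathbb E\min\{f_{t,j},\,6\bar sL,\,T-t\},\tag{8}$$

*is at most $12LJ^\star$.*

*Proof.* The plan $P_{s,t}$ ends by time $t+3sL$, so $\sum_jw_j\mathbb P(f_{t,j}>3sL)\le U(P_{s,t})$. Splitting the tail integral at the points $3sL$ bounds the term of $t$ in (8) by

$$W\min\{3s_0L,T-t\}+\sum_{s:\,t+3sL<T}3sL\,U(P_{s,t}).\tag{9}$$

No receiver has version $t$ until some direct transmission succeeds, so $U_t(r)\ge W(1-rp_{\max})$. Summing over $r<\min\{s_0,T-t\}$ gives at least $\frac W2\min\{s_0,T-t\}$. By (1), the first terms in (9) total at most $6LH^\star$.

The remaining terms and the action costs are bounded by the sum of (7) over all lanes and all blocks $q$ such that block $q+2$ starts before $T$. Fix such a block, $[qsL,(q+1)sL)$, and a version $t$ born in it. Note that $t+s-1<T$.

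The behavior of $\pi^\star$ in slots $t-1,\ldots,t+s-2$ is a randomized $s$-plan, with the earlier history simulated as private randomness. Its unreached weight is $U_t(s-1)$. Its action cost is at most $X_q^\star$, the expected action cost of $\pi^\star$ in $[qsL-1,(q+2)sL-1)$. Averaging over the $m$ versions shows that the minimum in (7) is at most

$$X_q^\star+3L\sum_{t\text{ born in block }q}s\,U_t(s-1).$$

In each lane, $\sum_qX_q^\star\le2X^\star$, so all lanes together give at most $LX^\star$. Moreover,

$$s\,U_t(s-1)\le2\sum_{\lfloor s/2\rfloor\le r<s}U_t(r),$$

and these ranges are disjoint for distinct powers of two. By (1), the second terms total at most $6LH^\star$. The overall bound is $LX^\star+12LH^\star$. ∎

Let $\pi^\circ$ be the policy that runs all lanes. It is causal and does not use $T$.

**Theorem 1 (Logarithmic competitive ratio).** *For every network in Section II, every source sequence $\delta$ and every horizon $T$,*

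$$J_T(\pi^\circ,\delta)\le76\big(\lceil\log_2\gamma\rceil+1\big)\,J_T^\star(\delta).$$

*Proof.* Fix a version $t$ and a receiver $j$. Let $\ell_{t,j}$ be the number of slots in $[t,T)$ in which $j$ lacks version $t$ under $\pi^\circ$. The VAoI cost of $\pi^\circ$ is $\sum_{t,j}w_j\mathbb E\ell_{t,j}$.

When $e_{k-1}<e_k$, all of $S_k$ has version $t$ by time $e_{k-1}-1+D_t$. Let $d_k$ be the number of subsequent odd slots whose gossip graphs are needed to carry it from $S_k$ to $j$. These graphs are independent of $D_t$, so $d_k$ has the law of $d_j(S_k)$. Put

$$z_{t,j}=e_0-1-t+\sum_{k:\,e_{k-1}<e_k}\min\{2d_k,\;e_k-e_{k-1}\}.$$

Since $e_{k-1}\ge t+1$, we have $\sum_jw_j\mathbb Ez_{t,j}\le Z_t$.

We claim that $\ell_{t,j}\le D_t+z_{t,j}$. Suppose some $k$ has $2d_k<e_k-e_{k-1}$, and take the first one. Then $z_{t,j}\ge e_{k-1}-1-t+2d_k$, and the order $S_k$ proves the claim. Otherwise $z_{t,j}=e_K-1-t$. Either this equals $T-t$, or the order $[n]$ placed in slot $e_K-1$ proves the claim.

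Also, $\ell_{t,j}\le\min\{f_{t,j},T-t\}$. Combining the two bounds gives

$$\ell_{t,j}\le z_{t,j}+\min\{f_{t,j},D_t,T-t\}.$$

The variables $D_t$ and $f_{t,j}$ depend on link outcomes in different lanes, so they are independent. By Jensen's inequality and (6), replacing $D_t$ by $6\bar sL$ does not decrease the expectation of the last term. Adding the action costs and applying Lemmas 2 and 3 gives

$$J_T(\pi^\circ,\delta)\le(4K+2+12L)J^\star=(76K+74)J^\star.\qquad∎$$

Theorem 1 can be averaged over any random source that is independent of the links. Thus the same policy is within this factor of the optimal long-term average cost for all Bernoulli, Markov-modulated and nonstationary sources at once. For two receivers with $p_1=p_2$, the factor is an absolute constant.

## IV. Lower Bounds for Causal Policies

Both constructions use independent gossip links, $p_i=1$, $C_s=0$ and a large integer $C_{\rm tx}=C$. The receivers are *relays*, which have no incoming gossip links, and *terminals*, which have no outgoing ones. The source is assembled from three kinds of segments.

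- A *burst* of size $m$ is $m$ consecutive slots with a birth in each.
- A *pause* is $n+2$ slots without births. This is enough to sample, transmit to any set of relays, and idle once.
- A *gap* is a period without births whose length is proportional to $C$.

The source repeats independent copies of a random *round*, each padded with silent slots to a common length. It therefore suffices to compare expected costs per round. Notation introduced in each proof is local to that proof.

**Theorem 2 (Nearly matching lower bound).** *For every sufficiently large $n$, there are a network of $n$ receivers with $p_i=1$ and nonnegative weights, and a random source, with the following property. The long-term average cost of every causal policy is $\Omega(\log n/\log\log n)$ times that of a clairvoyant policy, even if the causal policy knows the law of the source.*

*Proof.* Fix $\kappa\ge2$, and let $M=\kappa(\kappa+1)$ and $b=2M$.

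*Addresses.* For $1\le k\le\kappa$, a level-$k$ *address* is a string of length $\kappa-k$ over $\{0,\ldots,\kappa\}$. The addresses form a tree with, say, $A$ nodes. Number them from $1$ to $A$ in post-order in two ways: $\mu$ visits children from left to right, and $\theta$ from right to left. Then

$$\mu(\sigma)\le\mu(\omega)\ \text{ and }\ \theta(\sigma)\le\theta(\omega)\iff\omega\text{ is a prefix of }\sigma.\tag{10}$$

For an integer $Q$, set

$$m_\sigma=Q^{\mu(\sigma)},\qquad\tau_\sigma=CQ^{A\theta(\sigma)},\qquad w_\sigma=Q^{-\mu(\sigma)-A\theta(\sigma)}.$$

Thus $m_\sigma w_\sigma\tau_\sigma=C$. We take $Q$ sufficiently large, and then $C$ sufficiently large.

*Network.* There is one relay, of weight zero, for each

$$x=(h_k,i_k,a_k)_{k=1}^{\kappa}\in(\{0,1\}\times[M]\times[\kappa])^\kappa.$$

Its level-$k$ address is $(h_\kappa a_\kappa,\ldots,h_{k+1}a_{k+1})$, where each digit is a product. Its level-$k$ *position* is $(i_k,h_{k-1},i_{k-1},\ldots,h_1,i_1)$, which takes $b^k/2$ values.

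Each level-$k$ address $\sigma$ has a *class* of terminals $(\sigma,g,z)$ of weight $w_\sigma$. Here $g\in[\kappa]$ and $z$ is a level-$k$ position. Relay $x$ *covers* $(\sigma,g,z)$ if its level-$k$ address and position are $\sigma$ and $z$, and

$$(h_k=0\text{ and }a_k=g)\quad\text{or}\quad(h_k=1\text{ and }a_k\ne g).\tag{11}$$

Sets that omit one group are used similarly in [14]. The link from a relay to a terminal of class $\sigma$ is perfect if the relay covers the terminal. Otherwise it is *weak*, with success probability $\varepsilon_\sigma=1/(4n\tau_\sigma)$.

The network has $2^{O(\kappa\log\kappa)}$ receivers. Adding isolated receivers of weight zero gives any sufficiently large $n$ with $\kappa=\Omega(\log n/\log\log n)$.

*Source.* A level-0 *run* is one pause. A run of a level-$k$ address $\sigma$ consists of:

1. a burst of size $m_\sigma$, then a pause;
2. $M$ runs of $\sigma0$, called the first half, then a pause;
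3. $M$ runs of $\sigma a^*$, called the second half, then a pause, where the *label* $a^*$ is a fresh uniform draw from $[\kappa]$;
4. a gap of length $\tau_\sigma$.

A round is a run of the empty address followed by a pause. It contains $b^{\kappa-k}$ runs of level $k$. For large $Q$ and $C$, a run of $\sigma$ lasts at most $2\tau_\sigma$ slots.

*Causal cost.* In a run of $\sigma$ with label $a^*$, call the terminals $(\sigma,a^*,z)$ *critical*. A round has $\kappa b^\kappa/2$ pairs of a run and a critical terminal. A pair is *served* if, during the run, TX transmits to the terminal or to a relay that covers it.

With probability at least $1/2$, no weak link into the terminal succeeds during the run. If the pair is also unserved, the terminal misses the burst throughout the gap, which costs $m_\sigma w_\sigma\tau_\sigma=C$.

We show that a transmission serves at most two pairs in expectation. A transmission to a terminal serves at most one. A transmission to a relay $x$ serves at most one per level. Suppose it serves a pair at level $k$ and another at a lower level. The lower address must match, so the current subrun of the level-$k$ run has last digit $h_ka_k$. In the second half this means $h_k=1$ and $a_k=a^*$, and then (11) fails for $g=a^*$. So the transmission occurs in the first half, and (11) requires $a_k=a^*$.

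At that time $a^*$ has not been drawn, so this equality has conditional probability $1/\kappa$. Counting the lowest served level separately, the expected number of pairs served is at most $1+\kappa\cdot(1/\kappa)=2$.

Hence twice the expected number of transmissions, plus the expected number of penalties of size $C$, is at least $\kappa b^\kappa/4$. Every causal policy pays at least $C\kappa b^\kappa/8$ per round in expectation.

*Clairvoyant actions.* This policy acts only in pauses. There it samples, transmits to the relays specified below, and idles.

A level-0 run is identified by the half $h_k$ and the index $i_k$ that it occupies in each enclosing run. In its pause, transmit to the relay $(h_k,i_k,a_k^*)_k$, where $a_k^*$ is the label of the enclosing level-$k$ run. By (11), these transmissions cover the whole class of every run between its burst and its gap. Terminals with $g=a^*$ are covered in the first half and the others in the second. This uses $b^\kappa$ transmissions per round.

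In each of the three pauses of a run of $\sigma$, also cover all classes whose addresses strictly extend $\sigma$. A level-$j$ class can be covered by $b^j$ relays. So at level $k$ each pause needs at most

$$\sum_{j<k}(\kappa+1)^{k-j}b^j\le2(\kappa+1)b^{k-1}=b^k/\kappa$$

transmissions, for a total of at most $3b^\kappa$ per round. In the last pause of the round, cover all classes, using at most $2b^\kappa$ transmissions.

*Clairvoyant VAoI.* All terminals are up to date after the last pause of a round. The VAoI cost per round outside gaps is therefore bounded independently of $C$.

For the gaps, fix a terminal of class $\sigma$ and a burst with address $\sigma'$. We bound the cost of this burst at this terminal.

Suppose $\mu(\sigma')<\mu(\sigma)$. Some relay receives the burst before the next gap. In each later gap slot, it reaches the terminal with probability at least $\varepsilon_\sigma$. The expected cost over all gaps is at most $m_{\sigma'}w_\sigma/\varepsilon_\sigma\le4nC/Q$.

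Now suppose $\mu(\sigma')\ge\mu(\sigma)$, and consider a later gap in the round, with address $\sigma''$. If $\theta(\sigma'')<\theta(\sigma)$, it costs at most $m_{\sigma'}w_\sigma\tau_{\sigma''}\le C/Q$.

If $\theta(\sigma'')\ge\theta(\sigma)$, we claim that class $\sigma$ is covered between the burst and the gap, so the cost is zero. Let $\omega$ be the longest common prefix of $\sigma'$ and $\sigma''$. By (10), $\omega$ is a prefix of $\sigma$.

- If $\sigma=\omega$, the inequalities force $\sigma'=\sigma''=\sigma$. The level-0 pauses of the burst's run cover the class.
- Otherwise $\sigma$ strictly extends $\omega$. Take the run of $\omega$ containing the burst. If the burst is that run's own, its first pause lies between the burst and the gap. If the gap is that run's own or a later one, its third pause does. In the remaining case, the burst and the gap lie in subruns with different digits, and the second pause separates them.

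The numbers of terminals, bursts and gaps do not depend on $Q$ or $C$. So the expected VAoI cost per round is at most $Cb^\kappa$ for large $Q$ and $C$. The clairvoyant total is at most $7Cb^\kappa$, and the ratio is at least $\kappa/56$. ∎

Theorems 1 and 2 determine the best worst-case competitive ratio for equally reliable direct links up to a factor $O(\log\log n)$. The weights in Theorem 2 span a very large range. The next result shows that the ratio is unbounded without them. It hides which requests will become urgent, an idea familiar from lower bounds with unknown deadlines [15].

**Theorem 3 (Equal weights).** *For infinitely many $n$, the conclusion of Theorem 2 holds with all $w_j=1$ and with ratio $\Omega(\sqrt{\log n/\log\log n})$.*

*Proof.* Let $\lambda\ge2$ be an integer and $\kappa=\lambda^2$.

*Network and source.* The relays are the pairs $(y,I)$ with $y\in[\kappa]^\kappa$, $I\subseteq[\kappa]$ and $|I|\le\lambda$. Let $R$ be their number. For each $k\in[\kappa]$ and $z\in[\kappa]^k$, there is a level-$k$ *group* of $g_k=4R^2\kappa^{6(\kappa-k)}$ terminals. Relay $(y,I)$ covers this group, by perfect links, if $k\in I$ and $z=(y_1,\ldots,y_k)$. There are no other links, and $n=2^{\Theta(\kappa\log\kappa)}$.

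Let $m_k=\kappa^{3k}$ and $\tau_k=C/(m_kg_k)$, with $C$ chosen to make every $\tau_k$ an integer. A level-0 run is a pause. A level-$k$ run consists of a burst of size $m_k$, a pause, $\kappa$ runs of level $k-1$, and another pause. A fresh coin then appends a gap of length $\tau_k$ with probability $1/\lambda$, in which case the run is *active*. A round is a level-$\kappa$ run followed by a pause, padded to its maximum possible length.

*Causal cost.* Pair each active run with each group of its level. A round has $\lambda\kappa^\kappa$ such pairs in expectation. A pair costs at least $C$ unless, during the run, TX transmits to a member of the group or to a relay covering it.

One transmission concerns at most one group at each of at most $\lambda$ levels. At most one of the corresponding runs is in its gap, and the coins of the others have not been tossed. So it serves at most $1+\lambda\cdot(1/\lambda)=2$ pairs in expectation. The expected cost per round is at least $C\lambda\kappa^\kappa/2$.

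*Clairvoyant actions.* For a level-0 run, let $y_k$ be the index of the subrun containing it within the enclosing level-$k$ run. Split the levels of its active enclosing runs into as few sets $I$ of size at most $\lambda$ as possible, and transmit to each $(y,I)$. This takes at most two transmissions in expectation. It covers all groups of every active run before that run's gap.

In both pauses of a level-$k$ run, cover all groups of lower level, using at most $2\kappa^{k-1}$ transmissions each time. In the last pause of the round, cover all groups and update one further relay, chosen cyclically. The expected number of transmissions per round is at most $(2+4+2+1)\kappa^\kappa=9\kappa^\kappa$.

*Clairvoyant VAoI.* Consider a level-$k$ gap. Groups of lower level have VAoI zero. Groups of level $k$ miss only versions born in the subruns, of which there are at most $2m_k/\kappa^2$. Groups of level $l>k$ were covered in the first pause of the enclosing level-$(l+1)$ run, or were up to date at the start of the round if $l=\kappa$. They miss at most $2\kappa m_l$ versions. The terminals thus cost at most

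$$\tau_k\Big[2\kappa^{k-2}g_km_k+\sum_{l>k}2\kappa^{l+1}g_lm_l\Big]\le C\kappa^k\Big[\frac2{\kappa^2}+\frac4\kappa\Big]\le5C\kappa^{k-1}.$$

Over all gaps of a round, this is at most $5C\kappa^\kappa$. Terminals cost nothing during the padding.

A round has at most $2m_\kappa$ births, so every relay has VAoI at most $4Rm_\kappa$. Gaps and padding last at most $\kappa^\kappa\tau_\kappa$ slots, during which the relays cost at most $C\kappa^\kappa$. The VAoI cost of all other slots is bounded independently of $C$.

For large $C$, the clairvoyant total is at most $16C\kappa^\kappa$. The ratio is at least $\lambda/32=\Omega(\sqrt{\log n/\log\log n})$. ∎

## V. Conclusion

We considered joint sampling and transmission for gossiping receivers without a source model. Given acknowledgments and known, slotwise i.i.d. links, one causal policy is within $O(\log(n\,p_{\max}/p_{\min}))$ of a transmitter that knows every future change. For equally reliable direct links and general weights, this is worst-case optimal up to $O(\log\log n)$. For equal weights, the lower bound is $\Omega(\sqrt{\log n/\log\log n})$.

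Closing these gaps remains open. The constants were not optimized, and the policy solves optimization problems of size exponential in $n$. Polynomial-time policies and links with memory are natural next steps.
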